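\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lr}{\widetilde{\mathcal L}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
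\allowdisplaybreaks

\title{One Circulation for All Targets:\\ Optimal Acceleration of Non-Smooth and Heavy-Tailed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-reversible anchored Langevin dynamics (NALD) and its reflected version (NRALD), the target enters only through a random clock, so the same circulation drift can serve many targets. It is known that this drift does not slow convergence. We show that it can be chosen, without knowledge of the target, to give the largest possible order of acceleration. In dimension $d\geq3$ we construct an explicit time-independent circulation of strength $\alpha$ whose relaxation time is $O(1/\alpha)$, uniformly over measurable targets dominated by the anchor. No circulation of the same speed has a better order in $\alpha$, even if it is tailored to the target. The result covers bounded Lipschitz domains and Student-$t$ tails of every index. More generally, a regular speed profile $v$ permits this rate if and only if the anchor satisfies a Poincar\'e inequality with weight $v^2$. Our circulation varies on the scale $\alpha^{-1/2}$, and some such refinement is necessary: for every fixed non-degenerate Lipschitz circulation on a bounded domain, an arbitrarily small non-smooth change of the potential makes the relaxation time at least of order $\alpha^{-1/2}$.
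\end{abstract}

\section{Introduction}

We wish to draw samples from a probability measure
\begin{equation}\label{eq:target}
 \pi(dx)=Z^{-1}e^{-U(x)}\,dx
\end{equation}
on a set $E$, which is the whole of $\R^d$ or a bounded domain. The overdamped Langevin dynamics needs $\nabla U$, and it is not exponentially ergodic when $\pi$ has heavy tails \cite{RT}. \textit{Anchored Langevin dynamics} \cite{GNZZ} addresses both problems. It follows the gradient of a smooth anchor $U_0$ and corrects the invariant law through the clock $a:=e^{U-U_0}$. Reflected and underdamped versions appear in \cite{RALD,UALD}.

Ali, Wang, Wang and Zhu \cite{AWWZ} added a circulation of strength $\alpha$. In our notation their dynamics is
\begin{equation}\label{eq:sde}
 dX_t=a(X_t)\bigl(-\nabla U_0(X_t)+\alpha b(X_t)\bigr)dt+\sqrt{2a(X_t)}\,dW_t-n(X_t)\,dL_t,
\end{equation}
where $e^{-U_0}b$ is divergence-free and tangent to $\partial E$. The last term is the normal reflection. It is absent on $\R^d$ (NALD) and present on a bounded domain (NRALD). They take $b=e^{U_0}J\nabla\psi$ with $J$ skew-symmetric, and prove that the convergence rate, the large deviation rate function and the asymptotic variance are at least as good as for $\alpha=0$.

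The condition on $b$ does not involve $U$. Changing the target only changes the speed at which one fixed diffusion is run. This raises the question that we study: \emph{how much can a single circulation gain for all targets at once?}

There are two obstacles. First, the flow of $J\nabla\psi$ conserves $\psi$, which caps the gain however large $\alpha$ is (Remark~\ref{rem:psi}). Second, a fast non-reversible process need not stay fast under a change of clock. For reversible processes a bounded time change costs a bounded factor, by the comparison argument of Holley and Stroock \cite{HS}. Without reversibility, a clock can synchronize the travel times along different paths and make the process almost periodic. For random walks on directed graphs, a sensitivity of this kind was found by Boczkowski, Peres and Sousi \cite{BPS}.

Earlier work on large non-reversible drifts treats one smooth target at a time. The problem goes back to Hwang, Hwang-Ma and Sheu \cite{HHS}; see \cite{LNP} for Gaussian targets. On compact manifolds, the steady flows whose relaxation time tends to zero as $\alpha\to\infty$ were characterized by Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ}; see also \cite{FHPS,Wei}. Christie, Feng, Iyer and Novikov \cite{CFIN} obtain a relaxation time $O(\alpha^{-1}\log^2\alpha)$ on the torus, from time-dependent exponentially mixing flows built with $\nabla U$. Further constructions for sampling are given in \cite{FLLX,GHT}. For the uniform law on the torus, the time scale $1/\alpha$ corresponds to anomalous dissipation, which has been produced by rough flows \cite{JS,HR}. Ballistic rates are also known for samplers that carry an auxiliary velocity \cite{CLP,CLW,EL}. These results do not give a bound for \eqref{eq:sde} that is uniform over non-smooth clocks.

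We prove the following.
\begin{enumerate}[leftmargin=2em]
\item For $d\geq3$ we give an explicit circulation $b_\alpha$, independent of the target, whose size is essentially bounded by a prescribed speed profile $v$. With it, \eqref{eq:sde} converges in $L^2(\pi)$ at a rate proportional to $\alpha\inf a$, with prefactor $5$ (Theorem~\ref{thm:main}). The potential $U$ need only be measurable. Bounds in total variation, for the asymptotic variance and for the large deviation functional follow (Corollary~\ref{cor:three}).
\item The order $\alpha$ is optimal, even among circulations that depend on the target. The weighted Poincar\'e inequality that we assume is also necessary (Theorem~\ref{thm:optimal}).
\item A fixed non-degenerate Lipschitz circulation cannot achieve this, however well its flow mixes. An arbitrarily small perturbation of the potential limits it to the order $\sqrt\alpha$ (Theorem~\ref{thm:fixed}). On the other hand, for currents with a stream matrix, whether the gain is bounded or unbounded does not depend on the target (Proposition~\ref{prop:dichotomy}).
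\item For heavy tails, circulation can replace the growing diffusion coefficient used in \cite{GNZZ,AWWZ}. With bounded noise, a drift of linear growth gives exponential convergence for Student-$t$ tails of every index, and no drift of sublinear growth does (Corollary~\ref{cor:heavy}).
\end{enumerate}

The circulation consists of thin interlaced pipes that point in all coordinate directions. A particle is carried along one pipe until the noise moves it into another. With pipes of width $\alpha^{-1/2}$, this takes a time $1/\alpha$, during which the particle travels a distance of order one. The fine digits of the position thus act as a velocity variable. Neighbouring streams run in opposite directions, which prevents any clock from synchronizing them.

The pipes are Mikado flows, introduced by Daneri and Sz\'ekelyhidi \cite{DS} for the Euler equations, and the underlying physical effect is Taylor dispersion \cite{Taylor,FP}. Our test functions are modelled on those of variational hypocoercivity \cite{AAMN,CLW,EL}. The step that handles all targets together is Proposition~\ref{prop:two}, a pair of inequalities that remain true when the clock is made faster.

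Section~\ref{sec:main} defines the circulation and states the theorems. Section~\ref{sec:conv} proves the convergence bound and Section~\ref{sec:opt} its optimality. Section~\ref{sec:fixed} treats fixed circulations, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

Throughout, $d\geq3$, $\alpha>0$, and $E$ is $\R^d$ or a bounded connected open set with Lipschitz boundary. The anchor is $U_0\in C^\infty(\overline E)$. After adding the same constant to $U$ and $U_0$, we assume that $\pi_0(dx):=e^{-U_0(x)}dx$ is a probability measure. We write $\norm{\cdot}$ and $\ip\cdot\cdot$ for the norm and inner product of the complex space $L^2(\pi_0)$. For matrix fields, $|\cdot|$ is the Frobenius norm and $(\dv Q)_j:=\sum_l\partial_lQ_{jl}$.

\subsection{The dynamics}

\begin{assumption}[Targets]\label{ass:target}
The potential $U$ is measurable, and $a=e^{U-U_0}$ satisfies $0<a_-\leq a\leq a_+<\infty$.
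\end{assumption}

The constant $a_+$ will not enter the convergence bound, and Remark~\ref{rem:unbounded} removes it. Put $\mu:=a^{-1}\pi_0=Z\pi$, and write $\norm\cdot_\mu$ and $\ip\cdot\cdot_\mu$ for the norm and inner product of $L^2(\mu)$.

A \emph{circulation} is a measurable vector field $b$ on $E$, of at most linear growth, such that
\begin{equation}\label{eq:circ}
 \int_E b\cdot\nabla g\,d\pi_0=0\qquad\text{for all }g\in W^{1,1}(E)\text{ with bounded support}.
\end{equation}
This is the weak form of the conditions $\dv(e^{-U_0}b)=0$ in $E$ and $b\cdot n=0$ on $\partial E$. Let $\cH:=\{f\in L^2(\pi_0):\nabla f\in L^2(\pi_0)\}$ and
\[
 \cB(f,g):=\int_E\bigl(\nabla f\cdot\nabla\bar g-\alpha(b\cdot\nabla f)\bar g\bigr)\,d\pi_0 .
\]
Let $\cD$ be the set of $f\in\cH$ for which there is $\Lr f\in L^2(\pi_0)$ with $\cB(f,g)=-\ip{\Lr f}{g}$ for all $g\in\cH$ of bounded support. Thus $\Lr=\Delta-\nabla U_0\cdot\nabla+\alpha b\cdot\nabla$, with the Neumann condition if $E$ is bounded. The generator of \eqref{eq:sde} is $\cL:=a\Lr$, with the same domain.

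We fix cutoffs $\zeta_n\in C_c^\infty(E;[0,1])$ that equal $1$ on any given compact set for large $n$. On $\R^d$ we take $\zeta_n(x)=\zeta_1(x/n)$, so that $(1+|x|)|\nabla\zeta_n|$ is uniformly bounded. For bounded $E$ they are specified in Section~\ref{sec:construction}.

\begin{lemma}[Well-posedness]\label{lem:wellposed}
The operator $\cL$ generates a Markov contraction semigroup $(P_t)$ on $L^2(\pi)$ that preserves $\pi$. For $f\in\cD$,
\begin{equation}\label{eq:energy}
 -\operatorname{Re}\ip{\cL f}{f}_\mu=-\operatorname{Re}\ip{\Lr f}{f}=\norm{\nabla f}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We take $E=\R^d$; on a bounded domain the same argument works without cutoffs. Applying \eqref{eq:circ} to $\zeta_n|f|^2$ gives
\[
 \operatorname{Re}\cB(f,\zeta_nf)=\int\Bigl(\zeta_n|\nabla f|^2+\operatorname{Re}(\bar f\,\nabla f)\cdot\nabla\zeta_n+\frac\alpha2|f|^2\,b\cdot\nabla\zeta_n\Bigr)d\pi_0 .
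\]
Dominated convergence yields \eqref{eq:energy}. Testing with $\zeta_n$ gives $\int\cL f\,d\mu=0$ in the same way, and $\cL1=0$.

Let $z>0$ and $h\in L^2(\mu)$. By the Lax--Milgram theorem, the problem $z\ip fg_\mu+\cB(f,g)=\ip hg_\mu$ has a solution in $H^1_0(\{|x|<n\})$ for each $n$. These solutions are bounded in $\cH$, and a weak limit solves $(z-\cL)f=h$. Hence $-\cL$ is m-accretive. If $h$ is real and $h\leq z$, testing with $\zeta_n(f-1)_+$ gives $f\leq1$. So the semigroup is Markov.
\end{proof}

As in \cite{AWWZ}, the associated process is $X_t=Y_{\tau_t}$. Here $Y$ solves \eqref{eq:sde} with $a\equiv1$, and $\tau$ is the inverse of $s\mapsto\int_0^sa(Y_r)^{-1}dr$. This description makes sense for measurable $a$. We define the relaxation time by
\[
 \trel:=\inf\Bigl\{t>0:\ \norm{P_tf}_{L^2(\pi)}\leq\tfrac12\norm f_{L^2(\pi)}\text{ whenever }\pi(f)=0\Bigr\}.
\]

\subsection{A periodic system of pipes}

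Fix smooth real $1$-periodic functions $G_1,G_2,G_3,h$. Modulo $1$, each $G_k$ is supported in $(0,\frac12)$ and $h$ is supported in $(\frac12,1)$. We normalize them so that $\int_0^1G_j'G_k'=\delta_{jk}$ and $\int_0^1h^2=1$. Until the end of Section~\ref{sec:conv}, the letters $c,C$ denote positive constants that depend only on these four functions. In particular, they do not depend on $d$.

Write $d=3m+r$ with $r\in\{0,1,2\}$, and split the first $3m$ indices into consecutive blocks of three. For $i\leq3m$, let $i',i''$ be the two indices that follow $i$ cyclically in its block, and let $k(i)=1$. A remaining index $i=3m+s$ joins the first block, with $i'=2$, $i''=3$ and $k(i)=1+s$. For $\xi\in\R^d$ define
\begin{equation}\label{eq:Q}
 H_i(\xi):=G_{k(i)}(\xi_{i'})\,h(\xi_{i''}),\qquad
 J^i:=e_ie_{i'}^\top-e_{i'}e_i^\top,\qquad
 Q:=\sum_{i=1}^dH_iJ^i,\qquad w:=\dv Q .
\end{equation}
Since $H_i$ does not depend on $\xi_i$, we have $w_i(\xi)=G_{k(i)}'(\xi_{i'})h(\xi_{i''})$. Put $w_*:=\sup|w|$.

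\begin{lemma}[Cell identity]\label{lem:cell}
There are smooth periodic skew-symmetric matrix fields $R^1,\dots,R^d$ such that
\begin{equation}\label{eq:cell}
 Q\nabla w_i=-e_i+\dv R^i .
\end{equation}
Moreover $\sqrt d\leq w_*\leq C\sqrt d$, and for all $y,y^1,\dots,y^d\in\mathbb C^d$,
\begin{equation}\label{eq:cellbounds}
 |Qy|+\Bigl|\sum_iy_i\nabla w_i\Bigr|\leq C|y|,\qquad
 \Bigl|\sum_iR^iy^i\Bigr|^2\leq C\sum_i|y^i|^2 .
\end{equation}
\end{lemma}

\begin{proof}
On the support of $w_i$ we have $\xi_{i'}\in(0,\frac12)$ and $\xi_{i''}\in(\frac12,1)$ modulo $1$. There $w_{i'}$ vanishes, because it contains the factor $G_1'(\xi_{i''})$. So does $w_{i''}$, because it contains $h(\xi_{i'})$. Therefore $w\cdot\nabla w_i=0$.

The $w_i$ are orthonormal on the unit cell. Indeed, components from different blocks have mean zero and depend on different variables. Two components from one block have either disjoint supports or orthogonal profiles $G_k'$. This also gives the bounds on $w_*$.

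By skew-symmetry, $\dv(Q\nabla w_i)=-w\cdot\nabla w_i=0$. Integration by parts shows that the cell average of $Q\nabla w_i$ is that of $-w_iw$, which is $-e_i$. Thus $F:=Q\nabla w_i+e_i$ has zero mean and zero divergence, and $R^i_{jl}:=\partial_l\Delta^{-1}F_j-\partial_j\Delta^{-1}F_l$ satisfies \eqref{eq:cell}.

Finally, $Q$ is block diagonal. The fields $\nabla w_i$ and $R^i$ have entries only in the block of $i$ and depend only on its variables. Each block has at most five indices, which gives \eqref{eq:cellbounds}.
\end{proof}

\subsection{The circulation}\label{sec:construction}

The admissible speed of the circulation is described by a function $v$.

\begin{assumption}[Speed profile]\label{ass:speed}
The function $v\in C^\infty(E)$ is positive, and there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
 |\nabla v|+v|\nabla U_0|\leq\kappa\qquad\text{on }E.
\end{equation}
If $E$ is bounded, then $v(x)\to0$ as $x\to\partial E$.
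\end{assumption}

The main examples are a smoothed distance to the boundary, and $v=(1+|x|^2)^{1/2}$ for a Student-$t$ anchor. Define the weighted spectral gap of the anchor by
\begin{equation}\label{eq:lambda}
 \lambda_v:=\inf\Bigl\{\frac{\norm{v\nabla f}^2}{\Var_{\pi_0}(f)}:\ 0\neq f\in C_c^\infty(E)\Bigr\}.
\end{equation}
If $E$ is bounded, we take $\zeta_n$ to be a fixed smooth function of $nv$ that vanishes for $nv\leq1$ and equals $1$ for $nv\geq2$. In both cases, $v|\nabla\zeta_n|$ is then uniformly bounded and tends to zero pointwise.

Set $\ell:=(\alpha\kappa)^{-1/2}$, and write $F_\ell(x):=F(x/\ell)$ for a periodic field $F$. Our circulation is
\begin{equation}\label{eq:b}
 b_\alpha:=\frac{\ell}{w_*}\,e^{U_0}\dv\bigl(ve^{-U_0}Q_\ell\bigr)
 =\frac1{w_*}\Bigl(v\,w_\ell+\ell\,Q_\ell(\nabla v-v\nabla U_0)\Bigr).
\end{equation}
It does not depend on $U$, and by \eqref{eq:cellbounds} and \eqref{eq:kappa},
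\begin{equation}\label{eq:speed}
 |b_\alpha|\leq v+C\sqrt{\kappa/\alpha}.
\end{equation}
Equivalently, $b_\alpha=e^{U_0}\sum_iJ^i\nabla\psi_i$ with $\psi_i=\ell w_*^{-1}ve^{-U_0}(H_i)_\ell$. So it is a sum of $d$ circulations of the type used in \cite{AWWZ}, with constant matrices and with stream potentials that vanish on $\partial E$.

\begin{lemma}[Stream form]\label{lem:stream}
The field $b_\alpha$ is a circulation. Let $b=b_\alpha$ and $\eta:=w_*/(\alpha\ell)=w_*\kappa\ell$. If $f\in\cD$, $g\in\cH$ and $v\nabla g\in L^2(\pi_0)$, then
\begin{equation}\label{eq:stream}
 -\eta\ip{\Lr f}{g}=\int_E\nabla f\cdot(\eta I_d+vQ_\ell)\nabla\bar g\,d\pi_0 .
\end{equation}
\end{lemma}

\begin{proof}
If $R$ is a skew-symmetric matrix field with compact support in $E$, then
\begin{equation}\label{eq:skew}
 \int_E\nabla f\cdot\dv R\,dx=0 .
\end{equation}
This holds for smooth $R$ and $f\in W^{1,1}_{\rm loc}$, and by density for $R\in H^1$ and $f\in H^1_{\rm loc}$. Taking $R=\zeta_nve^{-U_0}Q_\ell$ and letting $n\to\infty$ proves \eqref{eq:circ}. For $g\in\cH$ of bounded support, the choice $R=\zeta_n\bar gve^{-U_0}Q_\ell$ gives in the same way
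\[
 \int_E(b_\alpha\cdot\nabla f)\bar g\,d\pi_0=-\frac\ell{w_*}\int_Ev\,\nabla f\cdot Q_\ell\nabla\bar g\,d\pi_0,
\]
which is \eqref{eq:stream}. On $\R^d$, apply this to $\zeta_ng$ and use $(1+v)\nabla(\zeta_ng)\to(1+v)\nabla g$ in $L^2(\pi_0)$.
\end{proof}

\subsection{Statement of the theorems}

\begin{theorem}[One circulation for all targets]\label{thm:main}
Suppose that Assumption~\ref{ass:speed} holds and that $\lambda:=\min\{\lambda_v,\kappa^2\}>0$. For every $\alpha>0$ and every target satisfying Assumption~\ref{ass:target}, the dynamics \eqref{eq:sde} with $b=b_\alpha$ satisfies
\begin{equation}\label{eq:main}
 \norm{P_tf-\pi(f)}_{L^2(\pi)}\leq5e^{-\rho_\alpha t}\norm{f-\pi(f)}_{L^2(\pi)},
 \qquad\rho_\alpha:=c\,\frac{a_-\lambda}{d\kappa}\,\alpha,
\end{equation}
for all $t\geq0$ and $f\in L^2(\pi)$, where $c>0$ is an absolute constant.
\end{theorem}

No spectral gap is assumed for the reversible dynamics. The target enters the rate only through $a_-$, that is, through the domination $e^{-U}\leq a_-^{-1}e^{-U_0}$.

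\begin{theorem}[Optimality]\label{thm:optimal}
Suppose that Assumptions~\ref{ass:target} and \ref{ass:speed} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item For each $\alpha$, let $b$ be any circulation, possibly depending on $\alpha$ and on the target, with $\sup_E(|b|-v)_+\to0$ as $\alpha\to\infty$. Then
\[
 \liminf_{\alpha\to\infty}\alpha\,\trel\geq\frac1{2a_+\sqrt{\lambda_v}}\in(0,\infty].
\]
\item Suppose $\inf v>0$. If $\trel<\infty$ for some $\alpha$ and some circulation with $\sup|b|/v<\infty$, then $\lambda_v>0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:speed}, the family $b_\alpha$ is admissible in (i). Hence $\trel=O(1/\alpha)$ can be achieved with speed profile $v$ if and only if $\lambda_v>0$. When it can, $b_\alpha$ achieves it for every target, and the order cannot be improved.

The width of the pipes shrinks as $\alpha$ grows. The third theorem shows that one cannot instead multiply a fixed regular field by $\alpha$.

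\begin{theorem}[Fixed circulations]\label{thm:fixed}
Let $E$ be bounded. Let $b$ be a circulation that is the restriction of a Lipschitz field on $\R^d$, and suppose that $1/|b|$ is integrable on a neighbourhood of $\overline E$. For every $\varepsilon>0$ there are a potential $U$ of bounded variation with $\sup|U-U_0|\leq\varepsilon$ and a constant $c_0>0$ such that
\[
 \trel\geq c_0\,\alpha^{-1/2}\qquad\text{for all sufficiently large }\alpha .
\]
\end{theorem}

The integrability condition holds, for example, if $b$ is $C^1$ and its zeros in $\overline E$ are non-degenerate. The potential $U$ does not depend on $\alpha$.

\section{Non-Asymptotic Convergence Analysis}\label{sec:conv}

In this section $b=b_\alpha$, and we abbreviate
\begin{equation}\label{eq:gamma}
 \theta:=\frac\kappa{\sqrt\lambda}\geq1,\qquad\gamma:=\frac{\alpha\lambda}{d\kappa},\qquad\text{so that}\qquad\gamma^{-1/2}=\sqrt d\,\ell\,\theta .
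\end{equation}
All estimates before the proof of Theorem~\ref{thm:main} concern the reference generator $\Lr$ and do not involve the target.

\subsection{Averaging along the pipes}

Let $S\phi:=-e^{U_0}\dv(v^2e^{-U_0}\nabla\phi)$ be the operator associated with \eqref{eq:lambda}.

\begin{lemma}\label{lem:S}
The operator $S$ is essentially self-adjoint on $C_c^\infty(E)\subset L^2(\pi_0)$. For $\phi\in C_c^\infty(E)$ and $V:=v\nabla\phi$,
\begin{equation}\label{eq:H2}
 \norm{v\nabla V}+\kappa\norm V\leq9\theta\norm{S\phi}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g\in L^2(\pi_0)$ solve $(1+S)g=0$ in distributions. Then $g$ is smooth, and testing with $\zeta_n^2g$ gives $\norm{\zeta_ng}\leq\norm{g\,v\nabla\zeta_n}\to0$. So $g=0$, which proves the first claim.

Put $A:=\norm{v^2\nabla^2\phi}$ and $B:=\norm{v^2\Delta\phi}$. Since $S\phi=-v^2\Delta\phi-(2\nabla v-v\nabla U_0)\cdot V$, we have $B\leq\norm{S\phi}+2\kappa\norm V$. Integrate the identity
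\[
 |\nabla^2\phi|^2-|\Delta\phi|^2=\operatorname{Re}\dv\bigl(\nabla^2\phi\,\nabla\bar\phi-\Delta\phi\,\nabla\bar\phi\bigr)
\]
against $v^4e^{-U_0}$, whose gradient is bounded by $4\kappa v^3e^{-U_0}$. This gives $A^2-B^2\leq4\kappa\norm V(A+B)$, and so $A\leq B+4\kappa\norm V$. Consequently
\[
 \norm{v\nabla V}\leq A+\kappa\norm V\leq\norm{S\phi}+7\kappa\norm V .
\]
Finally, $\norm V^2=\ip{S\phi}{\phi-\pi_0(\phi)}\leq\lambda^{-1/2}\norm{S\phi}\norm V$ by \eqref{eq:lambda}. Thus $\kappa\norm V\leq\theta\norm{S\phi}$, and \eqref{eq:H2} follows.
\end{proof}

The next lemma bounds the large-scale part of $\nabla f$. The gain over the Cauchy--Schwarz inequality is the factor $\ell$ in front of $\norm{\nabla f}$.

\begin{lemma}[Averaging]\label{lem:avg}
For $f\in\cD$ and $V\in C_c^\infty(E;\mathbb C^d)$,
\begin{equation}\label{eq:avg}
 \Bigl|\int_Ev\nabla f\cdot\overline V\,d\pi_0\Bigr|
 \leq\frac{Cd}\alpha\norm{\Lr f}\norm V+C\sqrt d\,\ell\,\norm{\nabla f}\bigl(\norm{v\nabla V}+\kappa\norm V\bigr).
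\end{equation}
\end{lemma}

\begin{proof}
Set $\chi:=v/(v+\eta)$. This factor switches off the test function where the circulation is too slow to matter. We have
\begin{equation}\label{eq:chi}
 (v+\eta)\chi=v,\qquad(v+\eta)(1-\chi)=\eta,\qquad(v+\eta)|\nabla\chi|\leq\kappa .
\end{equation}
Hence $W:=\chi V$ satisfies
\begin{equation}\label{eq:W}
 |W|\leq|V|,\qquad vW=vV-\eta W,\qquad(v+\eta)|\nabla W|\leq v|\nabla V|+\kappa|V| .
\end{equation}
We use the test function $g:=w_\ell\cdot W\in C_c^\infty(E)$, for which
\[
 \ell\nabla g=\sum_iW_i(\nabla w_i)_\ell+\ell\sum_i(w_i)_\ell\nabla W_i .
\]
By \eqref{eq:cell} and \eqref{eq:W},
\begin{align*}
 \ell(\eta I_d+vQ_\ell)\nabla g
 ={}&-vV+v\sum_iW_i(\dv R^i)_\ell\\
 &+\eta W+\eta\sum_iW_i(\nabla w_i)_\ell+\ell(\eta I_d+vQ_\ell)\sum_i(w_i)_\ell\nabla W_i .
\end{align*}
The second term on the right is not small, but it is almost divergence-free. Indeed, \eqref{eq:skew} with $R=\ell\,ve^{-U_0}\overline W_iR^i_\ell$ gives
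\[
 \int_E\nabla f\cdot v\overline W_i(\dv R^i)_\ell\,d\pi_0
 =-\ell\int_E\nabla f\cdot R^i_\ell\bigl(v\nabla\overline W_i+\overline W_i(\nabla v-v\nabla U_0)\bigr)\,d\pi_0 .
\]
Substituting the last two displays in \eqref{eq:stream}, we obtain the exact identity
\begin{equation}\label{eq:identity}
 \int_Ev\nabla f\cdot\overline V\,d\pi_0=\eta\ell\,\ip{\Lr f}{g}+\int_E\nabla f\cdot\overline F\,d\pi_0,
\end{equation}
where
\begin{align*}
 F:={}&\eta W+\eta\sum_iW_i(\nabla w_i)_\ell+\ell(\eta I_d+vQ_\ell)\sum_i(w_i)_\ell\nabla W_i\\
 &-\ell\sum_iR^i_\ell\bigl(v\nabla W_i+W_i(\nabla v-v\nabla U_0)\bigr).
\end{align*}
Recall that $\eta=w_*\kappa\ell$ and $w_*\leq C\sqrt d$. By \eqref{eq:cellbounds}, \eqref{eq:kappa} and \eqref{eq:W}, each of the four terms of $F$ is bounded pointwise by $C\sqrt d\,\ell\,(v|\nabla V|+\kappa|V|)$. Also $\eta\ell=w_*/\alpha$ and $|g|\leq w_*|V|$. So \eqref{eq:identity} implies \eqref{eq:avg}.
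\end{proof}

\begin{lemma}[Decomposition]\label{lem:decomp}
For every $f\in\cD$ there is a function $u$ in the domain of the closure of $S$ such that
\begin{equation}\label{eq:decomp}
 \norm{v\nabla u}\leq\frac{Cd}\alpha\norm{\Lr f},\qquad\norm{f-u}\leq C\gamma^{-1/2}\norm{\nabla f}.
\end{equation}
\end{lemma}

\begin{proof}
If $f$ is constant, take $u=f$. Otherwise $\nabla f\neq0$, and $\Lr f\neq0$ by \eqref{eq:energy}. Apply Lemma~\ref{lem:avg} with $V=v\nabla\phi$, and use \eqref{eq:H2} and \eqref{eq:gamma}. This gives
\begin{equation}\label{eq:dual}
 |\ip f{S\phi}|\leq A\norm{v\nabla\phi}+B\norm{S\phi},\qquad
 A:=\frac{Cd}\alpha\norm{\Lr f},\quad B:=C\gamma^{-1/2}\norm{\nabla f},
\end{equation}
for $\phi\in C_c^\infty(E)$, and hence on the domain of the closure of $S$. Let $k:=A/B$, $\phi:=(k^2+S)^{-1}f$ and $u:=k^2\phi$. Then $f-u=S\phi$, and
\[
 N^2:=\ip f{S\phi}=\norm{S\phi}^2+k^2\norm{v\nabla\phi}^2 .
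\]
By \eqref{eq:dual}, $N^2\leq(A/k+B)N=2BN$. Thus $\norm{f-u}\leq N\leq2B$ and $\norm{v\nabla u}\leq kN\leq2A$.
\end{proof}

\subsection{Two inequalities that survive a change of clock}

\begin{proposition}\label{prop:two}
There is an absolute constant $C_1$ such that, for all $f\in\cD$,
\begin{align}
 \Var_{\pi_0}(f)^{1/2}&\leq\frac{C_1}{\gamma\theta}\norm{\Lr f}+\frac{C_1}{\sqrt\gamma}\norm{\nabla f},\label{eq:P1}\\
 |\ip{\Lr f}{f}|&\leq\frac{C_1}{\sqrt\gamma}\norm{\Lr f}\norm{\nabla f}+C_1\theta\norm{\nabla f}^2.\label{eq:P2}
\end{align}
\end{proposition}

The first inequality excludes almost conserved quantities. The second excludes almost periodic ones.

\begin{proof}
Take $u$ from Lemma~\ref{lem:decomp}. By \eqref{eq:lambda}, $\Var_{\pi_0}(f)^{1/2}\leq\lambda^{-1/2}\norm{v\nabla u}+\norm{f-u}$. Since $d/(\alpha\sqrt\lambda)=1/(\gamma\theta)$, this proves \eqref{eq:P1}.

For \eqref{eq:P2}, let $g:=(1-\chi)f+\chi u$, with $\chi$ as in \eqref{eq:chi}. Then $|f-g|\leq|f-u|$ and
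\[
 (v+\eta)|\nabla g|\leq\eta|\nabla f|+v|\nabla u|+\kappa|f-u| .
\]
In particular $g$ is admissible in \eqref{eq:stream}. Writing $f=(f-g)+g$, we obtain
\[
 |\ip{\Lr f}{f}|\leq\norm{\Lr f}\norm{f-u}
 +C\norm{\nabla f}\Bigl(\norm{\nabla f}+\frac1\eta\norm{v\nabla u}+\frac\kappa\eta\norm{f-u}\Bigr).
\]
Now insert \eqref{eq:decomp}. Since $w_*\geq\sqrt d$, the coefficients satisfy
\[
 \frac d{\alpha\eta}=\frac{d\ell}{w_*}\leq\sqrt d\,\ell\leq\gamma^{-1/2},\qquad
 \frac\kappa\eta\,\gamma^{-1/2}=\frac{\sqrt d\,\theta}{w_*}\leq\theta,
\]
and \eqref{eq:P2} follows.
\end{proof}

To pass from the resolvent to the semigroup we use Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem~1.3]{Wei}. It implies the following. If $\mathsf H$ is an m-accretive operator on a Hilbert space, and $\norm{(\mathsf H-\ii\omega)f}\geq\rho\norm f$ for all $\omega\in\R$ and all $f$ in its domain, then $\norm{e^{-t\mathsf H}}\leq5e^{-\rho t}$ for all $t\geq0$.

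\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $a$ by $a_-$ only rescales time, so we may assume that $a_-=1$. By Lemma~\ref{lem:wellposed}, $-\cL$ is m-accretive on the mean-zero subspace of $L^2(\mu)$. Take $\omega\in\R$ and $f\in\cD$ with $\int f\,d\mu=0$ and $\norm f_\mu=1$. Set
\[
 \delta:=\norm{(\cL-\ii\omega)f}_\mu,\qquad s:=|\omega|+\delta .
\]
By Wei's theorem it suffices to prove that $\delta\geq c\gamma$.

The number $\ip{\Lr f}f=\ip{\cL f}f_\mu$ lies within $\delta$ of $\ii\omega$. With \eqref{eq:energy}, this gives
\[
 \norm{\nabla f}^2\leq\delta,\qquad|\ip{\Lr f}{f}|\geq s-2\delta .
\]
Since $a\geq1$, we also have
\[
 \norm{\Lr f}^2=\int_Ea^{-1}|\cL f|^2\,d\mu\leq s^2,\qquad
 1=\inf_{z\in\mathbb C}\norm{f-z}_\mu^2\leq\Var_{\pi_0}(f).
\]
This is the only information about the target that we use.

We may suppose that $\delta\leq\gamma/(4C_1^2)$. Then \eqref{eq:P2} gives $s-2\delta\leq s/2+C_1\theta\delta$, so $s\leq(4+2C_1)\theta\delta$. Now \eqref{eq:P1} gives
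\[
 1\leq\frac{C_1s}{\gamma\theta}+\frac12\leq C_1(4+2C_1)\frac\delta\gamma+\frac12 .
\]
Hence $\delta\geq\gamma/(2C_1(4+2C_1))$, as required.
\end{proof}

\begin{remark}[Unbounded clocks]\label{rem:unbounded}
On $\R^d$, the bound \eqref{eq:main} remains true if $a\geq a_-$ is only locally bounded. The reference diffusion $Y$ is positive recurrent, so $\tau_t<\infty$ almost surely. The processes with clocks $a$ and $\min\{a,n\}$ agree at time $t$ as soon as $n\geq\sup_{s\leq\tau_t}a(Y_s)$. For bounded $f$, dominated convergence therefore lets us pass to the limit $n\to\infty$ in \eqref{eq:main}. The general case follows by density.
\end{remark}

\subsection{Total variation, asymptotic variance and large deviations}

Theorem~\ref{thm:main} makes each of the three comparisons in \cite{AWWZ} quantitative. We write $\mathcal I_\alpha(\nu):=\sup_u\int(-\cL u/u)\,d\nu$ for the Donsker--Varadhan functional \cite{DV}, where $u\in\cD$ ranges over functions bounded between positive constants.

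\begin{corollary}\label{cor:three}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item If $X_0\sim\nu$, then $\mathrm{TV}(\mathrm{Law}(X_t),\pi)\leq\frac52\,\norm{d\nu/d\pi-1}_{L^2(\pi)}\,e^{-\rho_\alpha t}$.
\item For real centered $g\in L^2(\pi)$, the asymptotic variance $\sigma_{g,\alpha}^2=2\int_0^\infty\pi(gP_tg)\,dt$ is at most $10\Var_\pi(g)/\rho_\alpha$.
\item If $\nu=\varphi^2\pi$ is a probability measure, with $\varphi$ bounded between positive constants, then $\mathcal I_\alpha(\nu)\geq\frac15\rho_\alpha\Var_\pi(\varphi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:main} by duality and the Cauchy--Schwarz inequality, and (ii) by integration in $t$.

For (iii), let $T:=(\log10)/\rho_\alpha$. If $u$ is admissible, so is $P_tu$, and $\frac d{dt}\int\log P_tu\,d\nu\geq-\mathcal I_\alpha(\nu)$. Hence $T\mathcal I_\alpha(\nu)\geq\int\log(u/P_Tu)\,d\nu$. Take $u=z(z-\cL)^{-1}\varphi$ and let $z\to\infty$. Jensen's inequality and \eqref{eq:main} give
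\[
 T\mathcal I_\alpha(\nu)\geq-\log\pi(\varphi P_T\varphi)\geq1-\pi(\varphi P_T\varphi)\geq\tfrac12\Var_\pi(\varphi).\qedhere
\]
\end{proof}

\section{Optimality of the Rate}\label{sec:opt}

The lower bounds come from a speed limit, similar to those known for lifted samplers \cite{CLP,EL}.

\begin{lemma}[Speed limit]\label{lem:limit}
Let $b$ be any circulation, let Assumption~\ref{ass:target} hold, and suppose that $\trel<\infty$. Then every $f\in\cH$ of bounded support satisfies
\begin{equation}\label{eq:limit}
 \Var_{\pi_0}(f)^{1/2}\leq\sqrt{2a_+\trel}\,\norm{\nabla f}+2a_+\alpha\,\trel\norm{b\cdot\nabla f}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T>\trel$, $g\in\cD$ and $g_t:=P_tg$. By \eqref{eq:energy},
\begin{equation}\label{eq:dissip}
 \int_0^\infty\norm{\nabla g_t}^2\,dt\leq\tfrac12\norm g_\mu^2 .
\end{equation}
Applying \eqref{eq:circ} to $g_t\bar f$, we find
\begin{equation}\label{eq:derivative}
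 \frac d{dt}\ip{g_t}f_\mu=-\cB(g_t,f)=-\ip{\nabla g_t}{\nabla f}-\alpha\ip{g_t}{b\cdot\nabla f}.
\end{equation}
Since $\norm{g_t}\leq\sqrt{a_+}\,\norm g_\mu$, integration over $[0,T]$ gives
\[
 |\ip{g-P_Tg}f_\mu|\leq\norm g_\mu\Bigl(\sqrt{T/2}\,\norm{\nabla f}+\sqrt{a_+}\,\alpha T\norm{b\cdot\nabla f}\Bigr).
\]
By density this holds for $g=f-\pi(f)$, and then the left side is at least $\frac12\norm g_\mu^2$. Use $\Var_{\pi_0}(f)\leq a_+\norm g_\mu^2$ and let $T\downarrow\trel$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
(i) Suppose that $\alpha\,\trel\to t_*<\infty$ along a sequence $\alpha\to\infty$. Then $\trel\to0$, and \eqref{eq:limit} gives $\Var_{\pi_0}(f)^{1/2}\leq2a_+t_*\norm{v\nabla f}$ for every $f\in C_c^\infty(E)$. Hence $2a_+t_*\sqrt{\lambda_v}\geq1$.

(ii) Both norms on the right of \eqref{eq:limit} are bounded by a multiple of $\norm{v\nabla f}$.
\end{proof}

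\begin{remark}[One stream potential is not enough]\label{rem:psi}
Let $E$ be bounded, and let $b=e^{U_0}J\nabla\psi$ be a circulation with $J(x)$ skew-symmetric and $\psi\in C^2(\overline E)$ non-constant. Then $b\cdot\nabla\psi=0$. So \eqref{eq:limit} gives $\trel\geq\Var_{\pi_0}(\psi)/(2a_+\norm{\nabla\psi}^2)$ for every $\alpha$ and every $J$. This is why \eqref{eq:b} combines several stream potentials.
\end{remark}

\section{Fixed Circulations and Non-Smooth Clocks}\label{sec:fixed}

In this section $E$ is bounded and $b$ does not depend on $\alpha$. Constants $C$ may now depend on $E$, $U_0$, $b$ and $\varepsilon$, but not on $\alpha$.

\subsection{Synchronizing a flow}

We show that a small change of clock gives the flow an eigenfunction of bounded variation. The construction uses cross-sections, as in the classical representation of flows by Ambrose and Kakutani \cite{AK}. The additional point is to control the variation.

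\begin{lemma}\label{lem:sync}
Let $b$ be a Lipschitz field on $\R^d$, let $E'$ be a bounded open set with $\int_{E'}|b|^{-1}dx<\infty$, and let $\varepsilon>0$. There are $\omega>0$ and functions $f,m\in BV(E')$ such that $|f|=1$, $m>0$, $|\log m|\leq\varepsilon$, and
\begin{equation}\label{eq:eigen}
 b\cdot\nabla f=\ii\omega mf\qquad\text{in distributions on }E'.
\end{equation}
\end{lemma}

\begin{proof}
After dividing $b$ by a constant, we may assume that it is $1$-Lipschitz. Let $\Phi_t$ be its flow, let $s:=|b|$, and let $\Omega:=\{s>0\}$. The set $\Omega$ has full measure in $E'$. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
 e^{-|t|}s(x)\leq s(\Phi_tx)\leq e^{|t|}s(x),\qquad|\Phi_tx-\Phi_ty|\leq e^{|t|}|x-y| .
\end{equation}

\emph{Step 1: crossings.} Put $\beta:=1/200$. Choose a maximal family of points $x_j\in\Omega$ with $|x_i-x_j|\geq\beta\min\{s_i,s_j\}$ for $i\neq j$, where $s_j:=s(x_j)$. By maximality, each $x\in\Omega$ satisfies $|x-x_j|<\beta s_j$ for some $j$. Let $\Pi_j$ be the hyperplane through $x_j$ orthogonal to $b(x_j)$.

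On the ball of radius $s_j/2$ about $x_j$, the speed is at most $3s_j/2$, and the component of $b$ normal to $\Pi_j$ is at least $s_j/2$. If $|x-x_j|\leq s_j/20$, the orbit of $x$ therefore stays in this ball for $|t|\leq3/10$, and it meets $\Pi_j$ exactly once during that period. The time $t_j(x)$ of the meeting and its \emph{radius} $r_j(x):=|\Phi_{t_j(x)}x-x_j|/s_j$ are $(C/s_j)$-Lipschitz functions of $x$. They satisfy $|t_j(x)|\leq2|x-x_j|/s_j$ and $r_j(x)\leq4|x-x_j|/s_j$.

Call $(t,j)$ a \emph{crossing} of the orbit of $x\in\Omega$ if $\Phi_tx\in\Pi_j$ and the radius is at most $6\beta$. Every instant lies within $2\beta$ of a crossing of radius less than $4\beta$. Two crossings with the same index are more than $3/10$ apart.

Join $i\neq j$ by an edge if some orbit has crossings with these indices at most $1/5$ apart. In that case $s_i/s_j\in[\frac12,2]$ and $|x_i-x_j|\leq s_j$, so the graph has bounded degree by volume packing. Colour it properly with colours $1,\dots,N$. On every orbit, two crossings of the same colour are then more than $1/5$ apart.

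\emph{Step 2: marks and phase.} Let $r\in[4\beta,5\beta]$, $\tau\in[\frac1{10},\frac15]$ and $\sigma,\vartheta\in[0,1]$ be independent and uniformly distributed. Go through the colours in increasing order. \emph{Mark} a crossing if its radius is less than $r$ and no marked crossing of smaller colour lies within time $\tau$ of it. Marks are at least $1/10$ apart. Every instant lies within $\tau+2\beta$ of a mark, so consecutive marks are at most $1/2$ apart.

For $x\in\Omega$, let $t_-\leq\sigma<t_+$ be consecutive marks on the orbit of $x$. For a large integer $n$, put
\[
 L:=t_+-t_-,\qquad k:=\lfloor nL+\vartheta\rfloor,\qquad
 m(x):=\frac k{nL},\qquad f(x):=\exp\Bigl(2\pi\ii k\,\frac{\sigma-t_-}L\Bigr).
\]
In this proof $\pi$ denotes the number $3.14\ldots$ Set $f=m=1$ outside $\Omega$. Since $|m-1|\leq10/n$, we can fix $n$ so that $|\log m|\leq\varepsilon$.

Replacing $x$ by $\Phi_tx$ shifts all marks by $-t$. Between two marks the phase makes a whole number of turns. Hence $t\mapsto f(\Phi_tx)$ is continuous and piecewise smooth, with derivative $\ii\omega(mf)(\Phi_tx)$, where $\omega:=2\pi n$. For a Lipschitz flow this implies \eqref{eq:eigen}.

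\emph{Step 3: bounded variation.} We claim that for $x\in\Omega$ and $y\in\R^d$,
\begin{equation}\label{eq:stability}
 \mathbb E\bigl[|f(x)-f(y)|+|m(x)-m(y)|\bigr]\leq C\delta,\qquad\delta:=|x-y|/s(x).
\end{equation}
We may assume that $\delta$ is small. The crossings of the orbit of $x$ with $|t|\leq N+3$ are not random, and their number is bounded by a constant. By \eqref{eq:gronwall} and Step~1, each has a companion: a passage of the orbit of $y$ through the same hyperplane, whose time and radius differ by at most $C\delta$. By the same argument with $x$ and $y$ exchanged, each crossing of the orbit of $y$ with $|t|\leq N+2$ and radius at most $5\beta$ is such a companion.

Consider the following events, which refer to these crossings of the orbit of $x$:
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item $r$ is within $C\delta$ of one of their radii;
\item $\tau$ is within $2C\delta$ of the difference of two of their times;
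\item $\sigma$ is within $C\delta$ of one of their times.
\end{itemize}
Each has probability $O(\delta)$. Suppose that none occurs. By induction on $p$, a crossing of colour $p$ with $|t|\leq N+2-p/2$ is marked if and only if its companion is marked. So the marks $t_\pm$ for $y$ are the companions of those for $x$, and the two values of $L$ differ by $O(\delta)$. Because $\vartheta$ is independent of the other variables, the two values of $k$ agree except with probability $O(\delta)$. When they agree, $f$ and $m$ change by $O(\delta)$. This proves \eqref{eq:stability}.

Take $y=x+he_i$ in \eqref{eq:stability} and integrate over $E'$. Since $1/s$ is integrable, Fatou's lemma shows that almost surely the difference quotients of $f$ and $m$ are bounded in $L^1(E')$ along some sequence $h\to0$. For any such outcome, $f,m\in BV(E')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
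Apply Lemma~\ref{lem:sync} on a neighbourhood $E'$ of $\overline E$, and set $U:=U_0-\log m$. Then $a=1/m$ and $\mu=m\pi_0$.

Let $f_\delta:=f*\varrho_\delta$ be a standard mollification at a small scale $\delta$. Then $|f_\delta|\leq1$ and $|\nabla f_\delta|\leq C/\delta$. Because $f\in BV(E')$, the gradient $\nabla f_\delta$ is bounded in $L^1(E)$, and so
\begin{equation}\label{eq:moll}
 \norm{\nabla f_\delta}^2\leq C/\delta,\qquad\norm{f_\delta-f}_{L^1(E)}\leq C\delta .
\end{equation}
By \eqref{eq:eigen}, the residual $q_\delta:=b\cdot\nabla f_\delta-\ii\omega mf_\delta$ is a commutator, as in \cite{DL}:
\[
 q_\delta(x)=\int\varrho_\delta(x-y)\bigl(b(x)-b(y)\bigr)\cdot\nabla f(dy)
 +\ii\omega\int\varrho_\delta(x-y)\bigl(m(y)-m(x)\bigr)f(y)\,dy .
\]
Since $b$ is Lipschitz and $f,m\in BV(E')$, we get $\norm{q_\delta}_{L^1(E)}\leq C\delta$. Applying \eqref{eq:circ} to $f_\delta$ and letting $\delta\to0$ shows that $\pi(f)=0$.

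Let $g_t:=P_tf$ and $I(t):=\ip{g_t}{f_\delta}_\mu$. On a bounded domain the semigroup is analytic, so $g_t\in\cD$ for $t>0$. By \eqref{eq:derivative},
\[
 I'(t)=\ii\alpha\omega I(t)-\ip{\nabla g_t}{\nabla f_\delta}-\alpha\ip{g_t}{q_\delta}.
\]
The first term does not change $|I|$. We bound the second by \eqref{eq:dissip} and \eqref{eq:moll}, and the third by using $|g_t|\leq1$. Since $I(0)=\mu(E)+O(\delta)$,
\[
 |I(t)|\geq\mu(E)-C\delta-C\sqrt{t/\delta}-Ct\alpha\delta .
\]
Take $\delta=\alpha^{-1/2}$. If $c_0$ is small and $\alpha$ is large, the right side exceeds $\mu(E)/2$ for all $t\leq c_0\alpha^{-1/2}$. On the other hand, $|I(t)|\leq\mu(E)\norm{P_tf}_{L^2(\pi)}$. As $\norm f_{L^2(\pi)}=1$ and $\pi(f)=0$, the theorem follows.
\end{proof}

\subsection{Unbounded acceleration does not depend on the target}

Theorem~\ref{thm:fixed} concerns the rate. For currents with a stream matrix, a clock cannot destroy the acceleration altogether.

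\begin{proposition}\label{prop:dichotomy}
Let $E$ be bounded, and let $e^{-U_0}b=\dv R$, where $R$ is a Lipschitz skew-symmetric matrix field that vanishes on $\partial E$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\trel\to0$ as $\alpha\to\infty$ for some target satisfying Assumption~\ref{ass:target}.
\item Every $f\in H^1(E)$ with $b\cdot\nabla f=0$ is constant.
\item $\trel\to0$ as $\alpha\to\infty$ for every target satisfying Assumption~\ref{ass:target}.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by \eqref{eq:limit}. Assume (ii), and suppose that (iii) fails for some target. We begin with the compactness argument of \cite{Wei}. By Wei's theorem there are $\alpha_n\to\infty$, $\omega_n\in\R$ and centered $f_n$ with $\norm{f_n}_\mu=1$ for which $\norm{(\cL-\ii\omega_n)f_n}_\mu$ is bounded. By \eqref{eq:energy}, the $f_n$ are bounded in $H^1(E)$. Testing with $f_n$ then shows that $\omega_n/\alpha_n$ is bounded. Divide the weak equation by $\alpha_n$ and pass to a subsequence. By Rellich's theorem we obtain $\omega\in\R$ and a centered $f\in H^1(E)$ with
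\[
 \norm f_\mu=1,\qquad b\cdot\nabla f=\ii\omega a^{-1}f .
\]
Then $b\cdot\nabla|f|=0$, so $|f|$ is a non-zero constant by (ii). Hence $\nabla f=\ii f\xi$ for a real vector field $\xi$. Since $\bar fR\in H^1_0(E)$, the identity \eqref{eq:skew} applies by density and gives
\[
 \ii\omega=\int_E(b\cdot\nabla f)\bar f\,d\pi_0=-\int_E\nabla f\cdot R\nabla\bar f\,dx=-\int_E|f|^2\,\xi\cdot R\xi\,dx=0 .
\]
So $f$ is constant by (ii), which is a contradiction.
\end{proof}

For general flows, the criterion of \cite{CKRZ} must exclude $H^1$ eigenfunctions of every frequency. The absence of first integrals suffices for Dirichlet problems \cite{BHN} and for time averages \cite{SW}, but not in general, as an irrational translation of the torus shows. The last display shows that a stream matrix closes this gap for all clocks at once.

\section{Explicit Constructions and Examples}\label{sec:examples}

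\subsection{Zeroth-order sampling on a constrained domain}

Let $E$ be bounded and let $\pi_0$ be uniform. Let $v$ be a regularized distance to $\partial E$, that is, a smooth function with bounded gradient that is comparable to $\operatorname{dist}(\cdot,\partial E)$ \cite[Chapter~VI]{Stein}. NRALD becomes
\begin{equation}\label{eq:zeroth}
 dX_t=\frac{\alpha\,a(X_t)}{w_*}\bigl(v\,w_\ell+\ell\,Q_\ell\nabla v\bigr)(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t-n(X_t)\,dL_t .
\end{equation}
It uses only values of $U$.

\begin{corollary}\label{cor:domain}
There is a constant $C_E$, depending only on $E$ and $v$, such that \eqref{eq:zeroth} satisfies $\trel\leq C_E/(a_-\alpha)$ for every bounded measurable $U$ and every $\alpha>0$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:speed} holds with $\kappa=\sup|\nabla v|$. Boas and Straube \cite{BS} proved that on a bounded Lipschitz domain, $\Var_{\pi_0}(f)$ is bounded by a constant times $\int\operatorname{dist}(\cdot,\partial E)^2|\nabla f|^2\,d\pi_0$. So $\lambda_v>0$, and Theorem~\ref{thm:main} applies.
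\end{proof}

The constants $\kappa$ and $\lambda_v$ are unchanged when $E$ and $v$ are dilated by a factor $D\geq1$. With $\alpha=1/D$ and fixed $a_\pm$, the drift and the noise are of order one, and the relaxation time is $O(D)$. For the reversible dynamics it is of order $D^2$. This is the square-root gain associated with lifting \cite{CLP,EL}, obtained here without an auxiliary variable.

\subsection{Heavy tails with bounded noise}

Write $\langle x\rangle:=(1+|x|^2)^{1/2}$. On $\R^d$ we consider two families, with $U_0$ given up to its normalizing constant:
\begin{align}
 U_0&=(d+\nu)\log\langle x\rangle,&v&=\langle x\rangle,&&\nu>0;\label{eq:student}\\
 U_0&=\langle x\rangle^p,&v&=\langle x\rangle^{1-p},&&0<p<1.\label{eq:stretched}
\end{align}

\begin{corollary}[The growth needed from the drift]\label{cor:heavy}
Let $U_0$ and $v$ be given by \eqref{eq:student} or \eqref{eq:stretched}, and let $U-U_0$ be bounded and measurable.
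\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item NALD with $b=b_\alpha$ converges exponentially for every $\alpha>0$, at a rate at least proportional to $\alpha$. For \eqref{eq:student}, the bound \eqref{eq:main} holds with
\[
 \rho_\alpha=c\,a_-\,\frac{\min\{\nu,\nu^2\}}{d(d+\nu)}\,\alpha,
\]
where $c>0$ is an absolute constant.
\item If $b$ is any circulation with $|b(x)|=o(v(x))$ as $|x|\to\infty$, then $\trel=\infty$ for every $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Condition \eqref{eq:kappa} holds with $\kappa=d+\nu+1$ for \eqref{eq:student}, and with $\kappa=1$ for \eqref{eq:stretched}. For \eqref{eq:student}, Huguet \cite{Huguet} computed the optimal constant in the Poincar\'e inequality with weight $1+|x|^2$:
\[
 \lambda_v=\begin{cases}\nu^2/4,&\nu\leq4,\\ 2\nu-4,&4\leq\nu\leq d+2,\\ d+\nu-2,&\nu\geq d+2.\end{cases}
\]
So $\lambda\geq\min\{\nu,\nu^2/4\}$. For \eqref{eq:stretched}, the Poincar\'e inequality with weight $\langle x\rangle^{2(1-p)}$ is proved in \cite[Section~3]{CGGR}. Now apply Theorem~\ref{thm:main}.

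(ii) Let $v_R$ be the value of $v$ on $\{|x|=R\}$, and let $p_R:=\pi_0(|x|\geq R)$. In both families, $p_{R+v_R}/p_R$ is bounded away from zero. Let $f_R$ equal $1$ for $|x|\leq R$ and $0$ for $|x|\geq R+v_R$, and let it be affine in $|x|$ in between. Then $\Var_{\pi_0}(f_R)\geq(1-p_R)\,p_{R+v_R}$, while $\norm{\nabla f_R}^2+\norm{b\cdot\nabla f_R}^2=o(p_R)$. If $\trel$ were finite, this would contradict \eqref{eq:limit} as $R\to\infty$.
\end{proof}

The family \eqref{eq:student} covers Student-$t$ laws with any scale matrix and any bounded non-smooth penalty, including the heavy-tailed target used in the experiments of \cite{AWWZ}. By Remark~\ref{rem:unbounded}, the same $b_\alpha$ works for every locally bounded $U$ with $e^{-U}=O(\langle x\rangle^{-d-\nu})$.

For $U=U_0$ the noise is additive, and part (ii) with $b=0$ shows that the reversible dynamics has no spectral gap. Hwang, Hwang-Ma and Sheu \cite[Section~4]{HHS} asked whether a spectral gap for the perturbed diffusion forces one for the reversible diffusion. Corollary~\ref{cor:heavy} shows that it does not, and for these tails it identifies the exact growth of the drift at which a gap can appear.

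\section{Conclusion}\label{sec:conclusion}

A single explicit circulation gives anchored Langevin dynamics the optimal relaxation time $O(1/\alpha)$, uniformly over non-smooth targets, on constrained domains and for heavy tails. For a regular speed profile, a weighted Poincar\'e inequality for the anchor is necessary and sufficient. The circulation has to be refined as its strength grows, because a small non-smooth perturbation can synchronize a fixed non-degenerate Lipschitz flow.

Several questions remain. The pipes cannot be interlaced in the plane, and we have no result for $d=2$. Our upper and lower bounds agree in $\alpha$, but we have not determined the best dependence on $d$, $\kappa$ and $\lambda_v$. We do not know whether some fixed Lipschitz circulation attains the exponent $1/2$ of Theorem~\ref{thm:fixed} for all targets. Finally, all our bounds are in continuous time. A discretization would have to resolve the scale $\ell$, and we make no claim about its cost.

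\end{document}
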